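# Exact orders of Banach space valued neural network approximation with an algebraic sigmoid and integer thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact order of best uniform approximation on a compact interval by the Banach space valued networks $d_*+\sum_k d_k\varphi(nx-k)$, where $\varphi(x)=x(1+x^{2m})^{-1/2m}$. This is the hidden layer of Anastassiou's algebraic quasi-interpolation operators, with the output coefficients left free. If all centers $k/n$ lie in the interval, no nonconstant $C^1$ function is approximated with error $o(1/n)$. Centers outside the interval remove this saturation. For smoothness $s\ge1$ the exact order is $n^{-1}(1+\sigma)^{1-s}$, where $\sigma$ is an explicit Müntz type sum over the outer centers. In particular, prolonging the grid by $L$ points removes the saturation on $C^1$ if and only if $L/n^{1/3}\to\infty$. If every integer threshold is allowed and the coefficients are bounded by $B$, the same formula holds with $\sigma=\log^+(B/n^{2m-1})$.

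## 1 Introduction

Jackson type inequalities for neural network operators go back to Anastassiou [3]. Sigmoidal quasi-interpolation operators were then studied by Chen and Cao [6], Costarelli and Spigler [8], and many others. In [4] Anastassiou introduced Banach space valued operators generated by the algebraic sigmoid $\varphi$. For Lipschitz functions his Theorem 11 gives the order $n^{-2m/(2m+1)}$, and he proves further upper bounds under ordinary and fractional smoothness. Coroianu and Costarelli [7] obtained inverse theorems for sigmoidal operators and raised the question of their saturation order. These works concern one choice of coefficients, namely samples or averages of the function. They do not say whether other coefficients would do better.

If the inner weights are free as well, the order $n^{-s}$ is available for smoothness $s$, see Mhaskar [16] and Goebbels [14]. With weight $n$ and integer thresholds, the problem on the whole line belongs to the Fourier theory of shift-invariant spaces, see de Boor and Ron [9]. On an interval, centers outside the interval also play a part. Ledford [15], adapting an argument of Powell, and Erwin, Ledford and Pierce [11] used distant translates of algebraic kernels to prove density theorems. Adcock, Huybrechs and Piret [1] gave upper bounds for Gaussian approximation with outer centers. We know of no earlier matching upper and lower bounds for the effect of such centers.

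Here we keep the hidden layer of [4], allow arbitrary coefficients, and add any set $\Lambda$ of at most $n$ further integer thresholds. On the unit ball of smoothness $s\geq 1$, integer or fractional, the error of best approximation on $[a,b]$ has the exact order
$$\frac1n\Big(1+\sum_{k\in\Lambda}\min\{1,\operatorname{dist}(k/n,[a,b])\}^{1/2}\Big)^{1-s}$$
(Theorem 13). This gives the threshold $n^{1/3}$ (Corollary 15). We also show that no change of coefficients takes the operators of [4] beyond $1/n$ (Corollary 16), and we find how large the coefficients of any better network must be (Theorem 18).

The sum above is a counterpart of the series in Akhiezer's density criterion for rational functions with prescribed poles, see [2] and [5]. Our upper bound uses duality and Blaschke products as in Müntz–Jackson theory [12]. For the lower bound, the difficulty is that the networks are not rational and may have huge coefficients that cancel. We recover the coefficients by analytic continuation around a branch point of $\varphi$, and then compare the outer neurons with a rational function.

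Throughout, $X\neq\{0\}$ is a real Banach space, and a *network* is a finite sum
$$g(x)=d_*+\sum_{k\in\mathbb Z}d_k\varphi(nx-k),\qquad x\in[a,b].\tag{1}$$
It has weight $n\in\mathbb N$, thresholds $k$, coefficients $d_k\in X$, and an unrestricted bias $d_*\in X$.

## 2 Basics

Fix $a<b$ and $m\in\mathbb N$, and put $q=2m+1$. The positive constants $c,C,n_0$, and those implied by $\asymp$, depend only on $m,a,b$ and the order of smoothness. They may change from line to line. We write $\|\cdot\|_\infty$ and $\|\cdot\|_I$ for the supremum norms on $[a,b]$ and on $I$, and $\omega_1$ for the first modulus of continuity.

Let
$$\varphi(t)=\frac{t}{\sqrt[2m]{1+t^{2m}}},\qquad \Phi(t)=\frac{\varphi(t+1)-\varphi(t-1)}4,\qquad \Psi(t)=\varphi(t+\tfrac12)-2\varphi(t)+\varphi(t-\tfrac12).\tag{2}$$
For real $|t|>1$ we have $\varphi(t)=\operatorname{sgn}(t)\varphi_\infty(t)$, where $\varphi_\infty(z)=(1+z^{-2m})^{-1/2m}$ is holomorphic in $|z|>1$. Define $\Phi_\infty,\Psi_\infty$ from $\varphi_\infty$ as in (2). They are holomorphic in $|z|>2$ and vanish at infinity to the exact orders $q$ and $q+1$. For $\Theta\in\{\Phi,\Psi\}$ we have $\Theta(t)=\operatorname{sgn}(t)\Theta_\infty(t)$ when $|t|>2$, and
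$$\sum_{k}|\Theta(t-k)|\le C,\qquad \sum_{k:\,|z-k|\ge r}|\Theta_\infty(z-k)|\le Cr^{-2m}\qquad(t\in\mathbb R,\ z\in\mathbb C,\ r\ge3).\tag{3}$$

**Definition 1.** The letter $\Lambda$ denotes a finite subset of $\mathbb Z\setminus[na,nb]$, and
$$\sigma_n(\Lambda):=\sum_{k\in\Lambda}\min\{1,\operatorname{dist}(k/n,[a,b])\}^{1/2}.\tag{4}$$
Let $E_n(f,\Lambda)$ be the infimum of $\|f-g\|_\infty$ over networks with thresholds in $[na,nb]\cup\Lambda$. Let $\overline{E}_n(f,B)$ be the infimum over all networks with $\|d_k\|\le B$ for every $k\in\mathbb Z$.

For $s\ge1$ and $N=\lfloor s\rfloor$, the class $W^s$ consists of those $f\in C^N([a,b],X)$ with $\|f^{(j)}\|_\infty\le1$ for $0\le j\le N$ and $\omega_1(f^{(N)},\delta)\le2\delta^{s-N}$ for all $\delta>0$.

**Remark 2.** The operators of [4] are
$$A_n(f,x)=\frac{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}f(k/n)\Phi(nx-k)}{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}\Phi(nx-k)},\qquad \overline{A_n}(f,x)=\sum_{k\in\mathbb Z}f(k/n)\Phi(nx-k).$$
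For finite sums, $\sum c_k\Phi(t-k)=\frac14\sum(c_{k+1}-c_{k-1})\varphi(t-k)$. So the numerator of $A_n$ is a network with $|\Lambda|\le2$. On $[a,b]$, $\overline{A_n}f$ is a uniform limit of networks whose coefficients are bounded by $\frac12\sup_{\mathbb R}\|f\|$.

Until Proposition 10, all functions are scalar. We begin with a form of the two-constants theorem.

**Lemma 3.** *Let $y\in\mathbb R$, $T\ge0$, and let $F$ be holomorphic in $|z-y|<\rho$. If $|F|\le Me^T$ in this disc and $|F|\le M$ on its real diameter, then $|F(z)|\le Me^{2T|z-y|/\rho}$.*

**Proof.** In the upper half of the unit disc, the harmonic measure of the semicircle at $v$ is $\frac2\pi\arg\frac{1+v}{1-v}\le\frac4\pi\arctan|v|\le2|v|$. The lower half is symmetric. ∎

The next two lemmas concern functions
$$G(t)=\sum_kd_k\Psi(t-k)+h(t),\tag{5}$$
where the sum is finite and $h$ is holomorphic.

**Lemma 4.** *There is $\theta\in(0,1)$, depending only on $m$, with the following property. Let $j\in\mathbb Z$ and $M\ge1$. Suppose that $|d_k|\le M$ for all $k$, that $h$ is holomorphic with $|h|\le M$ in $|z-j|<2$, and that $|G|\le1$ on $[j-1,j+1]$. Then $|d_j|\le CM^\theta$.*

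**Proof.** Take $j=0$. By (3), the terms with $|k|>8$ can be absorbed into $h$, at the cost of replacing $M$ by $CM$. The branch points of the remaining terms lie in the finite set
$$Z=\{\zeta+l/2:\ \zeta^{2m}=-1,\ l\in\mathbb Z,\ |l|\le17\},$$
which has no real points.

Let $\zeta_0=e^{i\pi/2m}$. If $m=1$, no other root of $\zeta^{2m}=-1$ has the same imaginary part. If $m\ge2$, the only such root is $\zeta_0-2\cos(\pi/2m)$. The number $2\cos(\pi/2m)$ equals $\sqrt2$ or lies in $[\sqrt3,2)$, so it is not in $\frac12\mathbb Z$. Thus, among the functions $\varphi(z-l/2)$, only $\varphi(z)$ is branched at $\zeta_0$. Its coefficient in $G$ is $-2d_0$.

Fix a loop in $\{|z|<2\}\setminus Z$, based at $1/2$, with winding number one about $\zeta_0$ and zero about the other points of $Z$. Continuing $G$ along it gives
$$\widetilde G=G-2d_0(e^{-i\pi/m}-1)\varphi .$$
The continuation is bounded by $CM$ on a fixed finite chain of discs along the loop. On the real diameter of the first disc it is bounded by $1$. Applying the two-constants theorem successively in these discs yields $|\widetilde G(1/2)|\le CM^\theta$ with a fixed $\theta<1$. Since $|G(1/2)|\le1$ and $\varphi(1/2)\ne0$, the claim follows. ∎

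On a longer interval the exponent improves.

**Lemma 5.** *Let $j\in\mathbb Z$, $\rho>0$, $T\ge0$. Suppose that $|d_k|\le e^T$ for all $k$, that $h$ is holomorphic with $|h|\le e^T$ in $|z-j|<\rho$, and that $|G|\le1$ on $(j-\rho,j+\rho)$. Then $|d_j|\le Ce^{CT/\rho}$.*

**Proof.** Take $j=0$ and put $H(r)=\log\max\{1,\max_{|k|\le r}|d_k|\}$. We claim that
$$H(r)\le\theta H(r')+C+\frac{8T}{r'-r},\qquad 0\le r<r'<\rho.\tag{6}$$
Let $\delta=r'-r$. If $\delta<8$, (6) follows from $H\le T$.

Let $\delta\ge8$, and let $l$ be an integer with $|l|\le r$. By (3), the function $U=h+\sum_{|k|>r'}d_k\Psi(\cdot-k)$ extends holomorphically to $|z-l|<\delta/2$ and is bounded there by $Ce^T$. On the real diameter it equals $G-\sum_{|k|\le r'}d_k\Psi(\cdot-k)$, so it is bounded by $Ce^{H(r')}$. Lemma 3 gives $|U|\le Ce^{H(r')+8T/\delta}$ in $|z-l|<2$. Lemma 4, with $U$ in place of $h$, proves (6).

We iterate (6) in the manner familiar from elliptic regularity [13]. Let $\theta_1=(1+\theta)/2$ and $r_i=\rho(1-\theta_1^i)$. Since $H$ is bounded,
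$$H(0)\le\sum_{i\ge0}\theta^i\Big(C+\frac{8T}{\rho(1-\theta_1)\theta_1^i}\Big)\le C+\frac{CT}\rho.\qquad∎$$

We record two classical estimates for rational functions in the form used below.

**Lemma 6.** *Let $p\in\{q,q+1\}$, let $\Gamma$ be a set of at most $J$ integers, and let $S(z)=\sum_{k\in\Gamma}e_k(z-k)^{-p}$. Let $I=[\alpha,\beta]$ be disjoint from $\Gamma$, with midpoint $y$. Then*

*i) for $z\notin\Gamma$,*
$$|S(z)|\le\|S\|_I\Big(1+\frac{4|z-y|}{|I|}\Big)^{pJ}\max_{t\in I}\prod_{k\in\Gamma}\Big|\frac{t-k}{z-k}\Big|^p,\tag{7}$$

*ii) with $\tau=\sum_{k\in\Gamma}\min\{1,\operatorname{dist}(k,I)/|I|\}^{1/2}$,*
$$|S(z)|\le\|S\|_I\,e^{C\tau|z-y|/|I|},\qquad|z-y|\le|I|/4.\tag{8}$$

**Proof.** i) The polynomial $S(z)\prod_{k\in\Gamma}(z-k)^p$ has degree at most $pJ$. Apply to it Bernstein's estimate $|P(u)|\le(1+2|u|)^{\deg P}\|P\|_{[-1,1]}$, $u\in\mathbb C$, after rescaling.

ii) The function $w=w(z)=\sqrt{(z-\alpha)/(z-\beta)}$ maps the complement of $I$ in the Riemann sphere onto the right half-plane. Put $w_k=w(k)$. The maximum principle for $S\prod_k\big((w-w_k)/(w+w_k)\big)^p$ gives, for $S\not\equiv0$,
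$$\log\frac{|S(z)|}{\|S\|_I}\le p\sum_{k\in\Gamma}\log\Big|\frac{w+w_k}{w-w_k}\Big|,\qquad\text{and}\qquad\log\Big|\frac{w+w_k}{w-w_k}\Big|\le\frac{2w_k\operatorname{Re}w}{|w-w_k|^2}.\tag{9}$$
For $k<\alpha$ we have $w_k\le\min\{1,\operatorname{dist}(k,I)/|I|\}^{1/2}$. For $k>\beta$ the same holds after replacing $w,w_k$ by their reciprocals, which does not change the logarithm. In the disc $|z-y|\le|I|/4$, both $w$ and $1/w$ have imaginary part at least $c$ in modulus and real part at most $C|z-y|/|I|$. This proves (8). ∎

Let $\Theta\in\{\Phi,\Psi\}$ and write $\Theta_\infty(z)=\sum_{l\ge0}\gamma_lz^{-p-l}$ with $\gamma_0\neq0$. For
$$U(z)=\sum_{k\in\Gamma}e_k\Theta_\infty(z-k)\qquad\text{we call}\qquad S(z)=\gamma_0\sum_{k\in\Gamma}e_k(z-k)^{-p}$$
the *leading part* of $U$. The following comparison does not depend on the size of the $e_k$.

**Theorem 7.** *Let $|\Gamma|\le J$, $J\in\mathbb N$. Then*

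*i) if $\operatorname{dist}(z,\Gamma)>3$,*
$$|U(z)|\le C\max_{|v|=3}|S(z+v)|,\qquad|U(z)-S(z)|\le C\max_{|v|=3}|S(z+v)-S(z)|,\tag{10}$$

*ii) there is an integer $K\ge6$, depending only on $m$, such that for real $y$ with $\operatorname{dist}(y,\Gamma)\ge2KJ$,*
$$|S(y)|\le2\|U\|_{[y-KJ,\,y+KJ]}.\tag{11}$$

**Proof.** i) The series $\kappa(v)=\sum_{l\ge0}\gamma_l\gamma_0^{-1}\binom{p+l-1}{l}^{-1}v^{-l-1}$ converges for $|v|>2$. Expanding $(z-k-v)^{-p}$ in powers of $v$, we find
$$U(z)=\frac1{2\pi i}\oint_{|v|=3}\kappa(v)S(z-v)\,dv,\qquad\frac1{2\pi i}\oint_{|v|=3}\kappa(v)\,dv=1.$$
Both inequalities follow.

ii) Assume $y=0$ and $S\not\equiv0$. The constants in this proof do not depend on $K$. Put $\rho=KJ$ and
$$F(z)=S(z)e^{-20pJz^2/\rho^2},\qquad M=\|F\|_{[-\rho,\rho]},\qquad M_0=\|S\|_{[-\rho/4,\rho/4]}.$$
By (7), $|S|\le27^{pJ}M_0$ in $|z|\le\rho$. Also $M\ge e^{-5pJ/4}M_0$. For real $t$ with $\rho/2\le|t|\le\rho$ we get $|F(t)|\le27^{pJ}e^{-5pJ}M_0<M$, because $\log27<15/4$. So $M=|F(t_0)|$ for a real $t_0$ with $|t_0|<\rho/2$.

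In $|z|\le\rho$ we have $|F|\le e^{CJ}M$. Lemma 3 and the inequality $|z^2-t_0^2|\le2\rho|z-t_0|$ give
$$|S(z)|\le|S(t_0)|\,e^{C|z-t_0|/K},\qquad|z-t_0|\le\rho/2.$$
Thus $|S|\le C|S(t_0)|$ in $|z-t_0|\le K/2$. By the Schwarz lemma, $|S(t_0+v)-S(t_0)|\le C|S(t_0)|/K$ for $|v|=3$. If $K$ is large, (10) yields $|U(t_0)|\ge\frac12|S(t_0)|$. Finally, $|S(0)|\le M\le|S(t_0)|$. ∎

We can now bound the inner coefficients with no assumption on the size of the outer ones.

**Theorem 8.** *Let $J\in\mathbb N$, $I=[\alpha,\beta]$ and $|I|\ge7KJ$. Let the finite sum $G=\sum_kd_k\Psi(\cdot-k)$ satisfy $\|G\|_I\le1$. Suppose that $\Gamma=\{k\notin[\alpha+1,\beta-1]:d_k\ne0\}$ has at most $J$ elements. Then*
$$|d_k|\le C\qquad\text{for all }k\in I':=[\alpha+3KJ,\ \beta-3KJ].$$

**Proof.** Let $M=\max\{1,\max_{k\notin\Gamma}|d_k|\}$. Put $U=\sum_{k\in\Gamma}\pm d_k\Psi_\infty(\cdot-k)$, with the plus sign for thresholds on the left and the minus sign for those on the right. On $[\alpha+3,\beta-3]$ we have $U=G-\sum_{k\notin\Gamma}d_k\Psi(\cdot-k)$, so $|U|\le CM$ there. By (11), the leading part satisfies $\|S\|_{I'}\le CM$.

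We claim that
$$|S(z)|\le e^{CJ}M\qquad\text{if }\operatorname{dist}(z,I)\le J+10\text{ and }\operatorname{dist}(z,\Gamma)\ge\tfrac12.\tag{12}$$
Apply (7) to a subinterval of $I'$ of length $J$ lying within distance $CJ$ of $z$. Since $\Gamma\subset\mathbb Z$, its $l$-th nearest point to $z$ is at distance at least $l/4$. The product in (7) is therefore at most $\prod_{l=1}^J(1+CJ/l)^p\le e^{CJ}$. This proves (12).

Cauchy's formula on the circles $|z-k|=\frac12$ now gives $|d_k|\le e^{CJ}M$ for the boundedly many $k\in\Gamma$ with $\operatorname{dist}(k,I)\le9$. Remove these terms from $U$ and $S$, and call the results $U_1$ and $S_1$. Then $S_1$ also satisfies (12). By the maximum principle in the discs $|z-k|\le\frac12$, we have $|S_1|\le e^{CJ}M$ everywhere within distance $5$ of $I$. By (10), $|U_1|\le e^{CJ}M$ within distance $2$ of $I$.

Apply Lemma 4, with $h=U_1$, at every integer of $[\alpha+1,\beta-1]$. We obtain $M\le C(e^{CJ}M)^\theta$, and hence $M\le e^{CJ}$.

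Now let $j$ be an integer in $I'$. By (10) and (12), $|U|\le e^{CJ}$ in $|z-j|<J$. Lemma 5, with $h=U$, $\rho=J$ and $T=CJ$, gives $|d_j|\le C$. ∎

We turn to the tools for the upper bounds. Let $n\ge n_0$, and put
$$n_1=n(b-a),\qquad\xi=\frac{x-a}{b-a},\qquad z_k=\frac{k-na}{n_1},\qquad\psi(z)=z^{-q}\big(1+(n_1z)^{-2m}\big)^{-q/2m}.$$
Then
$$|\psi(z)|\le2|z|^{-q}\qquad\text{for }|z|\ge2/n_1.\tag{13}$$
If $\operatorname{dist}(k,[na,nb])>1$, then on $[a,b]$, with a sign depending only on $k$,
$$\frac{d}{dx}\varphi(nx-k)=\pm\, n\,n_1^{-q}\,\psi(z_k-\xi).\tag{14}$$

**Lemma 9.** *Let $\mu$ be a real measure on $[0,1]$ of total variation at most $1$. Put $F(z)=\int\psi(z-\xi)\,d\mu(\xi)$ and $F^*=\max_{|z|=20}|F(z)|$. Then*

*i) the moments $\mu_j=\int\xi^jd\mu$ satisfy $|\mu_j|\le C\,20^jF^*$ for $0\le j\le n_1$,*

*ii) if $F(z_k)=0$ for all $k\in\Lambda$ with $\operatorname{dist}(k,[na,nb])>1$, then $F^*\le Ce^{-c\sigma_n(\Lambda)}$,*

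*iii) for every integer $1\le T\le n_1$,*
$$F^*\le C4^{-T}+\frac{C^T}n\sum_{k:\,20\le z_k\le40}|F(z_k)|.$$

**Proof.** i) Write $\psi(z)=\sum_{l\ge0}\beta_ln_1^{-l}z^{-q-l}$. Here $\beta_0=1$, and $|\beta_l|\le2^{l+1}$ by (13). The coefficient of $z^{-q-j}$ in $F$ is
$$F_j=\sum_{l=0}^j\beta_ln_1^{-l}\binom{q+j-1}{j-l}\mu_{j-l},\qquad\text{and}\qquad|F_j|\le20^{q+j}F^*.$$
Since $\binom{q+j-1}{j-l}\le\frac{j^l}{l!}\binom{q+j-1}{j}$, for $j\le n_1$ we get
$$|\mu_j|\le20^{q+j}F^*+\sum_{l=1}^j\frac{2^{l+1}}{l!}|\mu_{j-l}|.$$
As $2(e^{1/10}-1)<\frac12$, induction gives $|\mu_j|\le2\cdot20^{q+j}F^*$.

ii) We prove the bound for $|F(z)|$ at all $|z|\ge19$. By the reflection $\xi\mapsto1-\xi$, we may then assume that the thresholds $k<na$ contribute at least half of $\sigma_n(\Lambda)$.

For $0<\epsilon\le1$ let $\chi(w)=-\epsilon+2/(1-w^2)$, where $\operatorname{Re}w\ge\frac12$. Given $\xi\in[0,1]$, write $\xi+\epsilon=2/r^2$ with $r=\sqrt{1+t^2}$ and $t\ge0$. We claim that, for an absolute constant $c_0>0$,
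$$|\chi(w)-\xi|=\frac{2|w^2+t^2|}{|1-w^2|\,r^2}\ge\frac{2|w^2+t^2|}{5|w|^2r^2}\ge\frac{c_0}{\min\{|w|,r\}^{3}}.\tag{15}$$
If $|w|\ge2r$, then $|w^2+t^2|\ge\frac34|w|^2$. If $|w|\le t/2$, then $t\ge1$ and $|w^2+t^2|\ge\frac38r^2$. Otherwise $|w|\asymp r$, and $|w^2+t^2|=|w-it||w+it|\ge|w|/2$. Each case gives (15).

Since $r^2\le2/\epsilon$, the choice $\epsilon=C_0n_1^{-2/3}$ with $C_0$ large makes the right side of (15) at least $2/n_1$. By (13) and (15), the function $w^{-3q}F(\chi(w))$ is holomorphic and bounded by $C$ in $\operatorname{Re}w>\frac12$. For each $k\in\Lambda$ with $z_k\le-2\epsilon$, it vanishes at
$$w_k=\Big(1+\frac2{|z_k|-\epsilon}\Big)^{1/2},\qquad1<w_k\le\sqrt5\,\min\{1,|z_k|\}^{-1/2}.$$
Every $z$ with $|z|\ge19$ equals $\chi(w)$ for some $w$ with $|w-1|\le\frac19$. For such $w$, the Blaschke factors of the half-plane satisfy
$$1-\Big|\frac{w-w_k}{w+w_k-1}\Big|^2=\frac{4(\operatorname{Re}w-\frac12)(w_k-\frac12)}{|w+w_k-1|^2}\ge\frac c{w_k}.$$
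Hence $|F(z)|\le C\exp(-c\sum1/w_k)$. We have omitted at most $Cn^{1/3}$ thresholds on the left, each contributing at most $Cn^{-1/3}$ to (4). So $\sum1/w_k\ge c\sigma_n(\Lambda)-C$, and ii) follows.

iii) Cut $[20,40)$ into $2T$ equal intervals. Each contains at least $n_1/T$ of the points $z_k$. In every second interval choose a point $z_k$ at which $|F|$ is least, and call the reciprocals of the chosen points $v_1,\dots,v_T$. Then
$$\sum_i|F(1/v_i)|\le\frac T{n_1}\sum_{20\le z_k\le40}|F(z_k)|,\qquad|v_i-v_l|\ge\frac{|i-l|}{160T}.$$
The function $F(1/v)$ is holomorphic and bounded by $2$ in $|v|\le\frac12$. Interpolate it at the $v_i$. On $|v|=\frac1{20}$, the Lagrange basis polynomials are at most $(16T)^{T-1}/\big((i-1)!(T-i)!\big)\le C^T$. Hermite's formula on $|v|=\frac12$ bounds the remainder by $C(2/9)^T$. ∎

**Proposition 10.** *Let $n\ge n_0$. In each case below there is a linear map $P\mapsto u_P$ from the $X$-valued polynomials of degree at most $\nu$ to networks, with the stated properties.*

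*i) If $\nu\le n_1$, then $u_P$ has its thresholds in $\Lambda$, and*
$$\|u_P'-P\|_\infty\le C\,140^\nu e^{-c\sigma_n(\Lambda)}\|P\|_\infty .$$

*ii) If $1\le\nu\le n_1/6$, then $u_P$ has its thresholds outside $[na,nb]$, its coefficients have norm at most $C^\nu n^{2m-1}\|P\|_\infty$, and*
$$\|u_P'-P\|_\infty\le Ce^{-\nu}\|P\|_\infty .$$

**Proof.** Write $P=\sum_{j\le\nu}P_j\xi^j$. Bernstein's estimate on $|\xi|=1$ and Cauchy's inequality, applied to $x^*P$ for $x^*\in X^*$, give $\|P_j\|\le7^\nu\|P\|_\infty$. It suffices to approximate each scalar monomial and extend linearly.

i) By Lemma 9 i), ii) and the Hahn–Banach theorem, $\xi^j$ is within $C20^je^{-c\sigma_n(\Lambda)}$ of the span of the functions (14) with $k\in\Lambda$.

ii) By Lemma 9 i), iii), every real measure $\mu$ on $[0,1]$ satisfies
$$|\mu_j|\le C20^j\Big(4^{-T}\|\mu\|+\frac{C^T}n\sum_{20\le z_k\le40}\Big|\int\psi(z_k-\xi)\,d\mu\Big|\Big).$$
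The right side is the support function of the closed convex set of all functions $h+\sum_{20\le z_k\le40}e_k\psi(z_k-\cdot)$ with $\|h\|_{[0,1]}\le C20^j4^{-T}$ and $|e_k|\le C20^jC^T/n$. By the separation theorem, $\xi^j$ belongs to this set. Take $T=6\nu$, note that $140\cdot4^{-6}<1/e$, and use (14), where $nn_1^{-q}\asymp n^{-2m}$. ∎

## 3 Main Results

Our first result is a Jackson type inequality.

**Theorem 11.** *Let $N\in\mathbb N$, $n\ge n_0$, $|\Lambda|\le n$ and $D=1+\sigma_n(\Lambda)$. There is a linear operator $\widetilde A_n$ from $C^N([a,b],X)$ to the networks with thresholds in $[na,nb]\cup\Lambda$ such that*
$$\|\widetilde A_nf-f\|_\infty\le\frac Cn\Big[\frac1{D^{N-1}}\,\omega_1\Big(f^{(N)},\frac1D\Big)+e^{-cD}\|f'\|_\infty\Big].\tag{16}$$

**Proof.** Put
$$Q_n(f,x)=f\Big(\frac{\lceil na\rceil}n\Big)+\sum_{k=\lceil na\rceil+1}^{\lfloor nb\rfloor}\Big[f\Big(\frac kn\Big)-f\Big(\frac{k-1}n\Big)\Big]\frac{1+\varphi(nx-k)}2 .$$
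If $(1+\varphi)/2$ is replaced by the unit step, the right side becomes a value of $f$ at a point within $1/n$ of $x$. Since $1-|\varphi(t)|\le\min\{1,t^{-2}\}$, we get
$$\|Q_nf-f\|_\infty\le\frac Cn\|f'\|_\infty.\tag{17}$$

Let $\nu=\lfloor c_1D\rfloor$. As $D\le n+1$, we can fix $c_1>0$ so small that $\nu\le n_1$ and the error in Proposition 10 i) is at most $Ce^{-cD}\|P\|_\infty$. If $\nu<2N$, then $D\le C$, and $\widetilde A_n=Q_n$ satisfies (16).

Otherwise let $P$ be the de la Vallée Poussin mean of the Chebyshev series of $f'$ that has degree at most $\nu$ and reproduces polynomials of degree $\lfloor\nu/2\rfloor$. Jackson's theorem [10, Chapter 7], applied to $x^*f'$ for $\|x^*\|\le1$, gives
$$\|P\|_\infty\le3\|f'\|_\infty,\qquad\|f'-P\|_\infty\le C\nu^{1-N}\omega_1(f^{(N)},1/\nu).\tag{18}$$
Define $\widetilde A_nf=u_P+Q_n(f-u_P)$. By (17), its error is at most $\frac Cn\|f'-u_P'\|_\infty$, and (16) follows. ∎

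Next comes a converse inequality. From now on $x_0=(a+b)/2$.

**Theorem 12.** *There is $\eta>0$ with the following property. If $|\Lambda|\le n$ and $D=1+\sigma_n(\Lambda)\le\eta n$, then for all $f\in C^1([a,b],X)$ and $x\in[a,b]$,*
$$\|f'(x)-f'(x_0)\|\le C\Big[nE_n(f,\Lambda)+\omega_1\Big(f',\frac1n\Big)+D\,|x-x_0|\,\|f'\|_\infty\Big].\tag{19}$$

**Proof.** By applying functionals of norm one, we may assume $X=\mathbb R$. Let $g$ be a network with thresholds in $[na,nb]\cup\Lambda$, and let $\varepsilon>0$ satisfy
$$\varepsilon\ge n\|f-g\|_\infty+\omega_1(f',1/n).$$
Write $I_r=[na+r,nb-r]$. Take the central second difference of $g$ with step $1/(2n)$ and its central first difference with step $1/n$, both at $t/n$. This gives
$$\Big|\sum_kd_k\Psi(t-k)\Big|\le\frac{4\varepsilon}n,\qquad\Big|2n\sum_kd_k\Phi(t-k)-f'\Big(\frac tn\Big)\Big|\le\varepsilon,\qquad t\in I_1.\tag{20}$$

Let $J=|\Lambda|+4$. At least half of the points of $\Lambda$ are farther than $\lfloor|\Lambda|/4\rfloor$ from $[na,nb]$. Therefore
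$$J^{3/2}\le C\big(1+\sqrt n\,\sigma_n(\Lambda)\big).\tag{21}$$
In particular $J\le C\eta^{2/3}n$. For small $\eta$, Theorem 8 applies on $I_1$ and gives
$$|d_k|\le C\varepsilon/n\qquad\text{for }k\in I_r,\quad r=3KJ+1.$$

The set $\Gamma=\{k\notin I_r:d_k\ne0\}$ has at most $J'=J+2r\le CJ$ elements. Put
$$V(z)=2n\sum_{k\in\Gamma}\operatorname{sgn}(nx_0-k)\,d_k\,\Phi_\infty(z-k).\tag{22}$$
By (3), (20) and the bound on the inner coefficients,
$$|V(t)-f'(t/n)|\le C\varepsilon,\qquad t\in I_{r+3}.\tag{23}$$
Let $S$ be the leading part of $V$, and let $I=I_{r+2KJ'}$. For small $\eta$ we have $|I|\ge n(b-a)/2$. By (11), (21) and (23), with $\tau$ as in Lemma 6,
$$\|S\|_I\le C(\|f'\|_\infty+\varepsilon),\qquad\tau\le C\big(\sigma_n(\Lambda)+J^{3/2}n^{-1/2}\big)\le C\big(\sigma_n(\Lambda)+n^{-1/2}\big).\tag{24}$$

Let $\rho=n(b-a)/(16D)$, which exceeds $3$ for small $\eta$. By (8), $|S|\le C(\|f'\|_\infty+\varepsilon)$ in $|z-nx_0|\le2\rho$. By (10), the same bound holds for $V$ in $|z-nx_0|\le\rho$. If $n|x-x_0|\le\rho$, the Schwarz lemma gives
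$$|V(nx)-V(nx_0)|\le CD|x-x_0|(\|f'\|_\infty+\varepsilon)\le CD|x-x_0|\,\|f'\|_\infty+C\varepsilon.$$
Combining this with (23) and taking the infimum over $g$ and $\varepsilon$, we get (19). If $n|x-x_0|>\rho$, the last term of (19) alone suffices. ∎

The two inequalities determine the exact order.

**Theorem 13.** *Let $s\ge1$. Uniformly in $n\ge n_0$ and in all $\Lambda$ with $|\Lambda|\le n$,*
$$\sup_{f\in W^s}E_n(f,\Lambda)\asymp\frac1{n\,\big(1+\sigma_n(\Lambda)\big)^{s-1}}.\tag{25}$$

**Proof.** The upper bound follows from (16). For the lower bound it is enough to treat $X=\mathbb R$, since a scalar example can be multiplied by a unit vector and recovered by a norming functional. Put $D=1+\sigma_n(\Lambda)$.

For $\lambda\ge1$, the function
$$f_\lambda(x)=\lambda^{-s}\sin\lambda(x-x_0)\tag{26}$$
belongs to $W^s$. Let $\lambda=AD$ with $A\ge\max\{1,2\pi/(b-a)\}$. If $D\le\eta n$, then (19) at $x=x_0+\pi/\lambda$ gives
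$$2\lambda^{1-s}\le C\Big[nE_n(f_\lambda,\Lambda)+\lambda^{1-s}\Big(\frac\lambda n+\frac\pi A\Big)\Big].\tag{27}$$
Fix $A$ large, and then $\eta_1\le\eta$ small. For $D\le\eta_1n$ we obtain $E_n(f_\lambda,\Lambda)\ge cD^{1-s}/n$.

If $D>\eta_1n$, it suffices to prove the lower bound $cn^{-s}$. The networks form a linear space of dimension $\ell\le Cn$. Take $\ell+1$ equally spaced points $y_i$ spanning $[a,b]$, and numbers $\mu_i$ with $\sum|\mu_i|=1$ such that $\sum\mu_ig(y_i)=0$ on this space. A sum of disjoint smooth bumps gives $f\in W^s$ with $f(y_i)=cn^{-s}\operatorname{sgn}\mu_i$. Then $\|f-g\|_\infty\ge\sum\mu_i(f-g)(y_i)=cn^{-s}$. ∎

For individual functions we have the following.

**Theorem 14.** *For each $n$, let $\Lambda_n\subset\mathbb Z\setminus[na,nb]$ with $|\Lambda_n|\le n$. Then*

*i) $E_n(f,\Lambda_n)=o(1/n)$ for every $f\in C^1([a,b],X)$ if and only if $\sigma_n(\Lambda_n)\to\infty$,*

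*and*

*ii) if $\sigma_n(\Lambda_n)\to0$, every $f\in C^1([a,b],X)$ satisfies*
$$c\|f'\|_\infty\le\liminf_{n\to\infty}nE_n(f,\Lambda_n)\le\limsup_{n\to\infty}nE_n(f,\Lambda_n)\le C\|f'\|_\infty.\tag{28}$$

**Proof.** i) Sufficiency is (16) with $N=1$. If $1+\sigma_n(\Lambda_n)\le D_0$ along a subsequence, then (27) holds there for the fixed frequency $\lambda=AD_0$ and large $n$. So $nE_n(f_\lambda,\Lambda_n)$ does not tend to zero.

ii) The upper bound is (17). For the lower bound we may take $X=\mathbb R$. Carry out the proof of Theorem 12 with
$$\varepsilon_n=nE_n(f,\Lambda_n)+\omega_1(f',1/n)+1/n,$$
which is a bounded sequence, and call the resulting functions $V_n$ and $S_n$. By (21) and (24), $\tau\to0$ and the intervals $I/n$ tend to $[a,b]$. The poles of $z\mapsto S_n(nz)$ tend uniformly to the set $\{a,b\}$.

Let $\Omega$ be the Riemann sphere with $a$ and $b$ removed. On a compact subset of $\Omega$, the modulus of $w(nz)$ in (9) stays away from $0$ and $\infty$ for large $n$. So the sum in (9) is $O(\tau)$ there. Hence the functions $S_n(nz)$ form a normal family in $\Omega$, and every limit is bounded throughout $\Omega$ by $C(\|f'\|_\infty+\sup_n\varepsilon_n)$. Such a limit has removable singularities at $a,b$ and vanishes at infinity, so it is zero.

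By (10), $V_n(nx)\to0$ for each $x\in(a,b)$. Now (23) gives $|f'(x)|\le C\liminf\varepsilon_n$, which proves (28). ∎

When the grid is simply prolonged, a threshold appears.

**Corollary 15.** *Let $\Lambda_n$ consist of the $L=L_n\le n/2$ integers nearest to $[na,nb]$ on each side. Then, for $s\ge1$ and $n\ge n_0$,*
$$\sup_{f\in W^s}E_n(f,\Lambda_n)\asymp\begin{cases}n^{-1},&L\le n^{1/3},\\[2pt] n^{-1}\,(n/L^3)^{(s-1)/2},&L\ge n^{1/3}.\end{cases}$$
*The error is $o(1/n)$ for all $f\in C^1([a,b],X)$ if and only if $L/n^{1/3}\to\infty$. If $L/n^{1/3}\to0$, the only $C^1$ functions with error $o(1/n)$ are the constants.*

**Proof.** We have $\sigma_n(\Lambda_n)\le2L^{3/2}n^{-1/2}$ and $1+\sigma_n(\Lambda_n)\asymp1+L^{3/2}n^{-1/2}$. Apply Theorems 13 and 14. ∎

The normalization in $A_n$ does not help either.

**Corollary 16.** *Let $f\in C^1([a,b],X)$, let $c_{n,k}\in X$ be arbitrary, and put*
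$$R_n(x)=\frac{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}c_{n,k}\Phi(nx-k)}{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}\Phi(nx-k)}.$$
*Then $\liminf_{n\to\infty}n\|R_n-f\|_\infty\ge c\|f'\|_\infty$.*

**Proof.** Take $X=\mathbb R$. If the lower limit is finite, pass to a subsequence that attains it. Let $h_a$ and $h_b$ be the sums of $\Phi(nx-k)$ over $k<na$ and over $k>nb$. These sums telescope, so each is a network with one outer threshold. Since $\sum_k\Phi(\cdot-k)=1$, the denominator of $R_n$ is $1-h_a-h_b\in(0,1)$. Hence
$$g=(1-h_a-h_b)R_n+f(a)h_a+f(b)h_b$$
is a network with $|\Lambda|\le2$, and
$$f-g=(1-h_a-h_b)(f-R_n)+(f-f(a))h_a+(f-f(b))h_b.$$
Let $l=\lceil\log n\rceil$. By (3), the last two terms are $O(1/(nl))$ for $nx\in I_l$. Thus (20) holds on $I_{l+1}$ with $\varepsilon_n=n\|R_n-f\|_\infty+o(1)$.

Repeat the proof of Theorem 12 with $I_{l+1}$ in place of $I_1$, with $J=2l+6$ and with $r=3KJ+l+1$. We obtain (23), the bound for $\|S\|_I$ in (24), and $\tau\le CJ^{3/2}n^{-1/2}\to0$. The normal family argument of Theorem 14 ii) then gives $\|f'\|_\infty\le C\liminf\varepsilon_n$. ∎

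**Remark 17.** By Corollary 16, no ordinary or fractional smoothness assumption on a nonconstant $f\in C^1$ gives the order $o(1/n)$ for $A_n$. This remains so if the samples $f(k/n)$ are replaced by any other data, linear in $f$ or not. In particular, the orders faster than $1/n$ that appear in [4, Remark 33] for $m\ge2$ can hold only for constant functions.

Theorem 13 also shows where extra neurons should be placed. We always have $\sigma_n(\Lambda)\le|\Lambda|$, with equality when all outer centers are at distance at least $1$ from $[a,b]$. So the best order on $W^s$ with $L\le n$ extra integer thresholds is $n^{-1}(1+L)^{1-s}$.

Our last result allows all integer thresholds, as $\overline{A_n}$ does, and restricts the coefficients instead.

**Theorem 18.** *Let $s\ge1$. There is $\eta>0$ such that, uniformly for $n\ge n_0$ and $1\le B\le e^{\eta n}$,*
$$\sup_{f\in W^s}\overline E_n(f,B)\asymp\frac1n\Big(1+\log^+\frac B{n^{2m-1}}\Big)^{1-s}.\tag{29}$$

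**Proof.** Put $D=1+\log^+(B/n^{2m-1})$, and assume $\eta\le1$.

For the upper bound, let $\nu=\lfloor c_1(D-1)\rfloor$ with $c_1>0$ small, and let $N=\lfloor s\rfloor$. If $\nu<2N$, then $D\le C$, and we use $Q_nf$. Otherwise we use $u_P+Q_n(f-u_P)$, with $P$ as in (18) and $u_P$ from Proposition 10 ii). The error is at most $\frac Cn(\nu^{1-s}+e^{-\nu})\le CD^{1-s}/n$. The outer coefficients have norm at most $3C^\nu n^{2m-1}\le e^{D-1}n^{2m-1}=B$. In both cases the inner coefficients have norm at most $C/n\le B$.

For the lower bound take $X=\mathbb R$ and $f=f_\lambda$ from (26), with $\lambda=AD$. We shall first fix $A$ large. Then we choose $\eta$ and $n_0$ so that $\lambda/n\le A(\eta+1/n)$ is small, in particular at most $1$. The constants $C$ below do not depend on $A$ or $\eta$.

Let $g$ be a network with $|d_k|\le B$. We may assume $n\|f-g\|_\infty\le\lambda^{1-s}$, since otherwise there is nothing to prove. Then (20) holds with
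$$\varepsilon=n\|f-g\|_\infty+\lambda^{2-s}/n,\qquad n^{-s}\le\varepsilon\le2\lambda^{1-s}.$$
The function $\frac n{4\varepsilon}\sum d_k\Psi(\cdot-k)$ is bounded by $1$ on $I_1$, and its coefficients are at most $Bn^{s+1}\le e^{Cn}$. Lemma 5, with $h=0$ and $\rho=n(b-a)/8$, gives $|d_k|\le C\varepsilon/n$ for $|k-nx_0|\le2\rho$.

Define $V$ by (22), where now $\Gamma$ consists of the thresholds with $|k-nx_0|>2\rho$. By (3),
$$|V(z)|\le CBn^{1-2m}\le Ce^D,\qquad|z-nx_0|\le\rho.$$
On the real diameter of this disc, $|V(t)-f'(t/n)|\le C\varepsilon$, and so $|V|\le C\lambda^{1-s}$. Put $T=D+(s-1)\log\lambda\geq 1$. Lemma 3 gives $|V|\le C\lambda^{1-s}$ in $|z-nx_0|\le\rho/T$.

For $A\ge e$ we have $T/\lambda\le(1+(s-1)\log A)/A$. Thus, for large $A$, the smaller disc contains $n(x_0+\pi/\lambda)$. The Schwarz lemma yields
$$2\lambda^{1-s}=|f'(x_0+\pi/\lambda)-f'(x_0)|\le Cn\|f-g\|_\infty+C\lambda^{1-s}\Big(\frac\lambda n+\frac T\lambda\Big).$$
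With $A,\eta,n_0$ chosen as announced, the last term is at most $\lambda^{1-s}$. Hence $\|f-g\|_\infty\ge cD^{1-s}/n$. ∎

Thus, for $s>1$, the order $1/n$ on $W^s$ is improved exactly when $B/n^{2m-1}\to\infty$. Coefficients of polynomial size gain at most a factor of order $(\log n)^{s-1}$, and the order $n^{-s}$ requires coefficients exponential in $n$.
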